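# On the concavity of the entropy of random satisfiability formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random formula $F$ with $n$ Boolean variables and $\alpha n$ clauses. Each clause applies a random predicate of arity $k\ge2$ to random literals with independent uniform signs. Suppose that no predicate determines one of its arguments or the product of two of them. We show that, at every density strictly below the satisfiability threshold, the normalized logarithm of the number of solutions converges in probability, and that the limit is a concave function of the densities of the predicates. In particular, the entropy of random $k$-SAT is concave in $\alpha$ throughout the satisfiable phase. For ensembles with random signs, this removes the exceptional densities, the convexity hypothesis and the rate assumption from a theorem of Abbe and Montanari.

The proof uses an interpolation that acts on variables instead of clauses, and a repair argument based on the Park–Pham theorem.

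## 1 Introduction and main results

The number $Z$ of solutions of a satisfiable random formula is typically exponential in the number $n$ of variables. Its growth rate $\phi_s(\alpha)$ at clause density $\alpha$ is called the entropy. Abbe and Montanari [1] showed that one can prove its existence without computing it. They established

$$\lim_{n\to\infty}\mathbb P\{2^{n(\phi_s(\alpha)-\varepsilon)}\le Z\le 2^{n(\phi_s(\alpha)+\varepsilon)}\}=1\qquad\text{for all }\varepsilon>0, \tag{1}$$

for all but countably many densities in the range where the unsatisfiability probability is $O((\log n)^{-1-\delta})$. Their theorem covers the clause distributions that satisfy a balance condition, H1, and a convexity condition, H2. Its central step is the inequality

$$\mathbb E\log(1+Z_{n_1+n_2})\ge \mathbb E\log(1+Z_{n_1}Z_{n_2}). \tag{2}$$

The three formulas in (2) have the same density and the same kind of clauses. We ask what happens when they do not. Take two random formulas on disjoint sets of variables, one dense and one sparse, or one made of 3-SAT clauses and one of parity checks. Now scatter all their clauses over the union of the variables. Can this lose solutions?

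We prove that, on the exponential scale, it cannot, provided that literals have random signs and both formulas are below their thresholds. Equivalently, *the entropy is concave*, jointly in the densities of all clause types. The argument needs no hypothesis like H2, and it gives (1) at every density below the threshold. Without random signs, the entropy can be strictly convex, and it can jump.

For $k$-SAT, the limit (1) has been identified for $k=2$ [2], for $k\ge3$ below the Gibbs uniqueness threshold [8], and for large $k$ below the condensation threshold [14]. The satisfiability threshold is now known to exist for every $k$ [7], and has been determined [3, 17]. Our results include the condensed phase and general predicates. They give no formula for $\phi_s$ and say nothing at the threshold itself.

To our knowledge, concavity in the density is new even for $k$-SAT. The closest result is that of Salez [19], who proved concavity in the degree distribution for Lipschitz graph parameters satisfying a condition like H2. This does not give concavity in $\alpha$, since a mixture of Poisson laws is not Poisson. For Gaussian spin glasses, Auffinger and Chen [4] derived concavity in the squared inverse temperature from the Parisi formula, and Chen, Issa and Mourrat [9] treated non-convex multi-species models with centered Ising spins.

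The usual interpolation [13, 11, 5] moves one clause at a time, so the sign of each step depends on the predicate. We move one variable at a time. The effect of such a move on the Laplace transform of $Z$ is expressed by a noise stability, and its sign is the same for all predicates.

This proves concavity when violated clauses carry a finite penalty. It remains to pass from assignments violating few clauses to true solutions. For the satisfiability of $k$-SAT, this passage is made in [16, 17] by a deletion estimate. We follow that outline, with a different local argument that preserves the number of assignments and applies to general predicates.

## 2 Random $k$-SAT

Variables take values in $\{-1,+1\}$, and a literal is one of the $2n$ functions $\pm x_i$. We write $\log$ for the logarithm in base 2, and "w.h.p." for "with probability tending to 1". The integer $k\ge2$ is fixed.

**Definition 1.** The formula $F_k(n,\alpha)$ consists of $\lfloor\alpha n\rfloor$ independent clauses, each a disjunction of $k$ independent uniform literals. We denote its satisfiability threshold by $\alpha_s$, and the number of solutions of a formula $F$ by $Z(F)$.

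**Theorem 1.** *There is a concave function $\phi_s:[0,\alpha_s)\to[0,1]$ such that $Z(F_k(n,\alpha))$ satisfies (1) for every $\alpha\in[0,\alpha_s)$. In particular, for $0\le\alpha\le\alpha'<\alpha_s$,*

$$\phi_s(\alpha)\ge1-\frac{\alpha}{\alpha_s},\qquad 0\le\phi_s(\alpha)-\phi_s(\alpha')\le\frac{\alpha'-\alpha}{\alpha_s-\alpha}. \tag{3}$$

**Remark 1.** With probability bounded away from zero, no clause repeats a variable and no clause occurs twice. Hence the theorem also holds for a uniform set of $\lfloor\alpha n\rfloor$ proper clauses. Monotonicity in the number of clauses and continuity of $\phi_s$ extend it to the binomial model of [1].

The main step is a version of (2) in which the two parts need not resemble each other. Let $H$ be a finite set of *slots*, to be thought of as the argument positions of all the clauses. Given a weight $W:\{-1,+1\}^H\to(0,\infty)$ and literals $\ell=(\ell_h)_{h\in H}$, put

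$$Z_W(\ell)=\sum_{x\in\{-1,+1\}^n}W\big((\ell_h(x))_{h\in H}\big).$$

**Theorem 2.** *Suppose that changing one coordinate changes $\log W$ by at most $\beta$. Let $H=H_1\sqcup H_2$ and $[n]=V_1\sqcup V_2$, with $n_j=|V_j|\ge1$. Let $\ell^{\rm mix}$ consist of independent uniform literals. Let $\ell^{\rm sep}$ consist of independent literals, uniform over those of $V_j$ for the slots in $H_j$. Then*

$$\mathbb E\log Z_W(\ell^{\rm mix})\ \ge\ \mathbb E\log Z_W(\ell^{\rm sep})-4\beta\Big(\frac{|H_1|}{\sqrt{n_1}}+\frac{|H_2|}{\sqrt{n_2}}\Big).$$

Theorem 2 is proved in Section 4.2. Theorem 1 is a special case of the result of the next section.

## 3 A general family of random CSPs

**Definition 2.** A *predicate* is a function $\varphi:\{-1,+1\}^k\to\{0,1\}$ that is not identically 1. Let $\mu$ be a distribution on predicates. A *random clause* is the constraint $\varphi(\ell_1,\dots,\ell_k)=1$, where $\varphi\sim\mu$ and the $\ell_i$ are uniform literals, all independent. The formula $F(\alpha,n,\mu)$ consists of $\lfloor\alpha n\rfloor$ independent random clauses. Its *density vector* is $\lambda=\alpha\mu$.

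Up to trivial clauses, these are the ensembles of [1] whose clause type distribution is invariant under sign changes. Predicates of smaller arity are included by adding unused arguments.

**Definition 3.** A predicate $\varphi$ is *admissible* if the projection of $\varphi^{-1}(1)$ on each pair of coordinates has at least three elements. A distribution is admissible if every predicate in its support is.

Thus an admissible predicate determines neither an argument nor the product of two arguments. This is the condition in the sharp threshold criterion of Creignou and Daudé [10]. It holds for $k$-SAT with $k\ge2$, and for NAE-SAT, XOR-SAT and 1-in-$k$-SAT with $k\ge3$.

**Remark 2.** If $\mu$ is not admissible, then for every $\alpha>0$ the formula is unsatisfiable with probability bounded away from zero. If an argument is determined, two clauses force opposite values on some variable. If a product is determined, a single clause with a repeated variable can be contradictory.

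Our main result is the following.

**Theorem 3.** *For each admissible $\mu$ there is $\alpha_s(\mu)\in(0,\infty)$ such that $F(\alpha,n,\mu)$ is w.h.p. unsatisfiable for $\alpha>\alpha_s(\mu)$, and the following hold.*

*(i) For every $\alpha<\alpha_s(\mu)$, the variable $\frac1n\log Z(F(\alpha,n,\mu))$ converges in probability to a number $\phi_s(\alpha\mu)\in[0,1]$.*

*(ii) The set $\mathcal S=\{\alpha\mu:\mu\text{ admissible},\ 0\le\alpha<\alpha_s(\mu)\}$ is convex, and $\phi_s$ is concave on $\mathcal S$.*

For example, the satisfiable phase of formulas mixing 2-clauses and 3-clauses is a convex region of the plane. In general, $1/\alpha_s(\mu)$ is a convex function of $\mu$.

**Remark 3.** The random signs cannot simply be dropped. If every clause says $x_i=+1$, the entropy is $e^{-\alpha}$, which is strictly convex.

To obtain a jump, let a clause be $x_i=+1$ with small probability $\delta$, and $x_i\wedge x_j\Rightarrow x_l$ otherwise. This formula is always satisfiable. By [15], the set $A$ of forced variables w.h.p. has size $(y+o(1))n$, where $y$ is the least positive root of $1-y=e^{-\alpha\delta-\alpha(1-\delta)y^2}$, provided that this root is simple. At some $\alpha_0\sim1/(2\sqrt\delta)$, the root jumps from below $1/\alpha_0$ to above $1-e^{-\alpha_0/2}$. So $\log Z\le e^{-\alpha_0/2}n$ w.h.p. for $\alpha>\alpha_0$.

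For $\alpha<\alpha_0$, join two variables when they form the premise of a clause. By a union bound, w.h.p. every set of at most $n/\alpha_0$ variables has at least $n/10$ non-neighbors outside it. By Turán's theorem, those of $A$ contain an independent set of size $n/(300\alpha_0)$. Adding any subset of it to $A$ gives a solution, so $\log Z\ge n/(300\alpha_0)$.

These examples violate H1. We do not treat unsigned ensembles satisfying H1, such as hypergraph 2-coloring.

The proof of Theorem 3 has three ingredients. The first concerns $Z_\beta(F)=\sum_x2^{-\beta U(x)}$, where $U(x)$ is the number of clauses violated by $x$.

**Theorem 4.** *For every $\beta\in(0,\infty)$, $\alpha\ge0$ and $\mu$, admissible or not, the limit*

$$\phi_\beta(\alpha\mu)=\lim_{n\to\infty}\tfrac1n\,\mathbb E\log Z_\beta(F(\alpha,n,\mu))$$

*exists. It is a concave function of the density vector.*

For the other two ingredients we must account for chains of implications. For admissible $\varphi$, let $\iota(\varphi)$ be the number of unordered pairs of coordinates whose projection has exactly three elements, and put

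$$\rho(\lambda)=\sum_\varphi\lambda_\varphi\,\iota(\varphi).$$

In such a pair, exactly one value of each coordinate *forces* the value of the other. Hence $\rho(\lambda)$ is the limiting mean number of values directly forced when one variable is assigned.

**Lemma 1.** *If $\mu$ is admissible and $\rho(\alpha\mu)>1$, then $F(\alpha,n,\mu)$ is w.h.p. unsatisfiable.*

Let $M=\lfloor\alpha n\rfloor$, and let $N(m,r)$ be the number of assignments violating at most $r$ of the first $m$ clauses. For a real parameter $b$, define

$$T_r=\max\{1\le m\le M:\ N(m,r)\ge2^{b+m}\}, \tag{4}$$

with $\max\emptyset=0$. The inequality in (4) holds for all $1\le m\le T_r$. The term $m$ in the exponent lets us pay for a factor 2 in the count by giving up one clause.

**Theorem 5.** *Let $\mu$ be admissible, $\alpha>0$ and $\rho(\alpha\mu)<1$. There are a constant $C$ and events $\mathcal E_n$ of probability $1-o(1)$ such that, for all large $n$, all $b$ and all $1\le r\le M$,*

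$$\mathbb E[T_r-T_0;\ \mathcal E_n]\le C\sqrt{rn}.$$

Theorems 4 and 5 are proved in Sections 4.3 and 4.4, and the remaining statements in Section 4.5.

## 4 Proofs

### 4.1 The Park–Pham theorem: a reminder

We use the expectation threshold theorem in the following form.

**Theorem 6** ([18]). *There is an absolute constant $K$ with the following property. Let $t\ge2$, and let $\mathcal H$ be a family of nonempty subsets of a finite set, each of size at most $t$. Suppose that the random set retaining each element independently with probability $p$ contains a member of $\mathcal H$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal H$ contains a member of $\mathcal G$, and*

$$\sum_{G\in\mathcal G}\Big(\frac p{K\log t}\Big)^{|G|}\le\frac12 .$$

### 4.2 Proof of Theorem 2

Introduce a constant $x_0=+1$, which is not summed over. A *profile* is a pair $p=(p_1,p_2)$ of probability vectors on $\{0,1,\dots,n\}$. Under $p$, each slot of $H_j$ independently chooses an index $i\sim p_j$ and receives $\pm x_i$ with a uniform sign. Let $\Phi(p)$ be the resulting value of $\mathbb E\log Z_W$.

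The function $\Phi$ is invariant under relabeling of $1,\dots,n$. Changing the content of one slot changes $\log Z_W$ by at most $\beta$, so

$$|\Phi(p)-\Phi(p')|\le\beta\sum_{j=1,2}|H_j|\,\|p_j-p'_j\|_{\rm TV}. \tag{5}$$

Put $\pi_j=n_j/n$. The next lemma moves one variable entirely to one side. The constant $x_0$ absorbs the change of mass.

**Lemma 2.** *Fix $i\ge1$ and all entries of the profile except those at $0$ and $i$. Suppose that $v_j=p_j(0)+p_j(i)>0$, and regard $\Phi$ as a function of $\theta_j=1-2p_j(i)/v_j$, $j=1,2$. Then, for $\theta_1,\theta_2\in[0,1]$,*

$$\Phi(\theta_1,\theta_2)\ge\pi_1\Phi(\theta_1^{1/\pi_1},1)+\pi_2\Phi(1,\theta_2^{1/\pi_2}).$$

*Proof.* Condition on the set $P$ of slots that choose $0$ or $i$, and on the literals in all other slots. The law of these data does not depend on $\theta_1,\theta_2$. For $z\in\{-1,+1\}^P$, let $Q(z)$ be the sum of $W$ over all variables other than $x_i$, with the slots of $P$ set to $z$. Summing over the two values of $x_i$ gives

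$$Z_W=Q(z)+Q(z').$$

Here $z$ is the vector of signs on $P$, which is uniform. The vector $z'$ is obtained from it by flipping the slots that chose $i$. Each slot of $P\cap H_j$ is flipped independently with probability $(1-\theta_j)/2$.

Fix $y>0$ and expand $f=e^{-yQ}$ in the Fourier–Walsh basis. Conditionally on the data,

$$\mathbb E\,e^{-yZ_W}=\mathbb E\,f(z)f(z')=\sum_{S\subseteq P}\hat f(S)^2\,\theta_1^{|S\cap H_1|}\theta_2^{|S\cap H_2|}.$$

The coefficients are nonnegative, and Young's inequality gives

$$\theta_1^{a_1}\theta_2^{a_2}\le\pi_1\theta_1^{a_1/\pi_1}+\pi_2\theta_2^{a_2/\pi_2}.$$

Thus $\mathbb E\,e^{-yZ_W}$ satisfies the reverse of the asserted inequality. The lemma follows from $\ln Z=\int_0^\infty(e^{-y}-e^{-yZ})\,dy/y$. ∎

*Proof of Theorem 2.* Start from the profile with all entries equal to $w=1/(n+1)$. For $i=1,\dots,n$, independently give variable $i$ the *type* $j$ with probability $\pi_j$. Then replace its current parameters $(\theta_1,\theta_2)$ by $(\theta_1^{1/\pi_1},1)$ if the type is 1, and by $(1,\theta_2^{1/\pi_2})$ if it is 2.

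Consider one step from the side of a fixed $j$. Write $\pi=\pi_j$, $u=p_j(0)$ and $v=u+w$. With probability $1-\pi$ the entry $p_j(i)$ becomes $0$. With probability $\pi$ it becomes

$$w'=\frac v2\Big(1-\Big(1-\frac{2w}v\Big)^{1/\pi}\Big).$$

If $u\ge w$, then $\theta_j\in[0,1]$, and the new value $u'$ of $p_j(0)$ is at least $v/2\ge w$. So every step is well defined and Lemma 2 applies to it. Therefore

$$\Phi(p^{\rm start})\ge\mathbb E\,\Phi(p^{\rm end}). \tag{6}$$

We next show that little mass ends up at $0$. For $x\in[0,1]$ and $c\ge1$ we have $cx-c^2x^2/2\le1-(1-x)^c\le cx$. Hence

$$\frac w\pi-\frac{w^2}{\pi^2v}\le w'\le\frac w\pi\le\frac1{n_j}.$$

Conditionally on the past, this gives

$$\mathbb E[u'-u]=w-\pi w'\le\frac{w^2}{\pi v},\qquad \mathbb E(u'-u)^2\le\frac{2w^2}{\pi}.$$

Since $u\le v$, it follows that $\mathbb E[u'^2-u^2]\le4w^2/\pi$. After $n$ steps,

$$\mathbb E\,p_j^{\rm end}(0)^2\le w^2(1+4n/\pi)\le5/n_j.$$

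Let $N_j\sim{\rm Bin}(n,\pi_j)$ be the number of variables of type $j$. Relabel the variables so that, for both $j$, only $(N_j-n_j)_+$ of those of type $j$ lie outside $V_j$. The vector $p^{\rm end}_j$ gives each variable mass at most $1/n_j$. Its total variation distance from the uniform law on $V_j$ is therefore its mass outside $V_j$, which is at most

$$p_j^{\rm end}(0)+(N_j-n_j)_+/n_j .$$

This has expectation at most $(\sqrt5+1)/\sqrt{n_j}$. Also, $p_j^{\rm start}$ is within $w\le1/(2\sqrt{n_j})$ of the uniform law on $[n]$. Since $\sqrt5+3/2<4$, the theorem follows from (5) and (6). ∎

### 4.3 Proof of Theorem 4

Let $a_n(\lambda)$ be the value of $\mathbb E\log Z_\beta$ when the numbers of clauses with the various predicates are independent Poisson variables of means $n\lambda_\varphi$. One clause changes $\log Z_\beta$ by at most $\beta$. So $a_n(\lambda)$ differs by $O(\sqrt n)$ from the expectation in the theorem, and

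$$|a_n(\lambda)-a_n(\lambda')|\le\beta n\|\lambda-\lambda'\|_1.$$

For $j=1,2$, draw an independent Poisson list of predicates with means $n_j\lambda^{(j)}$, and let $H_j$ be its set of argument positions. Apply Theorem 2 with $W=2^{-\beta U}$, and average over the lists. In the separated formula $Z_\beta$ factorizes, so

$$a_n\Big(\frac{n_1\lambda^{(1)}+n_2\lambda^{(2)}}n\Big)\ge\sum_{j=1,2}\Big(a_{n_j}(\lambda^{(j)})-4k\beta\|\lambda^{(j)}\|_1\sqrt{n_j}\Big). \tag{7}$$

For $\lambda^{(1)}=\lambda^{(2)}$, this is superadditivity up to an error $O(\sqrt n)$. Since $a_n\le n$, the de Bruijn–Erdős theorem [6, Theorem 23] shows that $a_n/n$ has a finite limit. For general $\lambda^{(1)},\lambda^{(2)}$, divide (7) by $n$ and let $n_1/n$ tend to any point of $(0,1)$. This gives concavity. ∎

### 4.4 Proof of Theorem 5

Constants in this subsection depend only on $k,\alpha,\mu$, and $n$ is large. We set $\kappa=4k+16$. A partial assignment is identified with the set of literals that it makes true.

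The plan is to show that enforcing one more clause costs little. We reveal a neighborhood of that clause. The rest of the formula is sensitive to fewer than $\kappa$ of its boundary values (Lemma 4), and the clause can be repaired without changing those values (Lemma 5).

We begin with the comparison of literals and clauses. It goes back to Friedgut [12], and is a quantitative form of a step in the proof of [1, Theorem 2].

**Lemma 3.** *Let $S\subseteq\{-1,+1\}^n$ and $z>0$. Let $L$ consist of $D$ independent uniform literals, and $B$ of $Dd$ independent random clauses. Write $S\wedge L$ and $S\wedge B$ for the elements of $S$ satisfying them. Then*

$$\mathbb P\{|S\wedge B|<k^Dz\}\ge\mathbb P\{|S\wedge L|<z\}-D\,d^{-1/(k+1)}.$$

*Proof.* First let $D=1$ and $q=\mathbb P\{|S\wedge L|<z\}$. Every predicate rejects some pattern, so a random clause implies a disjunction of $k$ independent uniform literals. With probability at least $q^k$, it therefore leaves fewer than $kz$ elements of $S$. So the left side is at least $1-e^{-dq^k}$. Moreover,

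$$q-(1-e^{-dq^k})\le\min(q,e^{-dq^k})\le d^{-1/(k+1)}.$$

For general $D$, replace the literals one at a time, conditioning on all the other constraints. ∎

For the next lemma, let $D_0\le D\le n^{1/3}$ be an integer, where $D_0$ is a large constant, and put $t=\lfloor D^{1/3}\rfloor$. Consider a sequence of $M$ clauses on $n'\in[n/2,n]$ variables. At most $t$ prescribed terms are always true, and the others are independent random clauses. Fix $r\ge0$ and $b$. For a set $L$ of literals, let $S_m(L)$ be the set of assignments that satisfy $L$ and violate at most $r$ of the first $m$ clauses. Define $\tau(L)$ by (4), with $|S_m(L)|$ in place of $N(m,r)$.

**Lemma 4.** *There is an integer $g=g(D)\le CD^{k+3}$ such that every fixed set $Y$ of at most $t$ variables has the following property with probability at least $1-2D^{-\kappa/2}$. For each assignment $\sigma$ of $Y$ there is $R\subseteq Y$ with $|R|<\kappa$ such that*

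$$\tau(\sigma')\ge\tau(\sigma)-g$$

*for every assignment $\sigma'$ of $Y$ that agrees with $\sigma$ on $R$.*

*Proof.* Put $J=\lceil20k\alpha+4\rceil D$, $d=(6D)^{k+1}$ and $g=12JDd+t$. Let $L$ consist of $D$ fresh uniform literals, and write $\mathbb P_L$ for probability over $L$ alone. Call a partial assignment $\xi$ *regular* if

$$\mathbb P_L\{\tau(\xi\cup L)<\tau(\xi)-g\}<1/3 .$$

*Step 1: a fixed $\xi$ with $|\xi|<\kappa$ is regular with probability at least $1-e^{-D}$.*

Let $m$ be the first time in $\{1,\dots,M\}$ at which

$$\mathbb P_L\{|S_m(\xi\cup L)|<2^{b+m}\}\ge1/3, \tag{8}$$

with $m=\infty$ if there is none. This is a stopping time. If $\tau(\xi)<m+g$, then $\xi$ is regular: either $\tau(\xi)-g\le0$, or (8) fails at time $\tau(\xi)-g$. So we may assume $m+g\le M$. Condition on the first $m$ clauses and put $z=2^{b+m}$.

With probability at least $9/10$, the variables of $L$ are distinct and avoid those of $\xi$. By Markov's inequality, with probability at least $9/10$ they occur in at most $J$ of the first $m$ clauses. By (8), some $L$ has both properties and satisfies $|S_m(\xi\cup L)|<z$.

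Let $S'$ consist of the elements of $S_m(\xi)$ that violate at most $r-J$ of these clauses. Overwriting by $L$ maps $S'$ into $S_m(\xi\cup L)$ and is at most $2^D$-to-one. Hence $|S'|<2^Dz$.

The next $g$ positions contain $12J$ disjoint blocks of $Dd$ random clauses. Call a block successful if fewer than $k^Dz$ elements of $S_m(\xi)$ satisfy it. By Lemma 3 and (8), each block is successful with probability at least $1/6$, independently of the others. By Chernoff's bound, there are $J$ successful blocks except with probability $e^{-J/4}\le e^{-D}$. In that case every element of $S_{m+g}(\xi)$ either lies in $S'$ or satisfies one of these $J$ blocks. Thus

$$|S_{m+g}(\xi)|<(2^D+Jk^D)z\le2^{b+m+g},$$

and $\tau(\xi)<m+g$.

*Step 2: covering the harmful extensions.*

For regular $\xi$, let $\mathcal H_\xi$ be the family of partial assignments $\zeta$ of at most $t$ variables outside $\xi$ such that $\tau(\xi\cup\zeta)<\tau(\xi)-g$.

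A Poisson$(D/12)$ number of uniform literals includes each literal independently with probability $p=1-e^{-D/(24n')}$. It contains a member of $\mathcal H_\xi$ with probability at most $1/3+1/12<1/2$. Theorem 6 gives a family $\mathcal G_\xi$ such that each member of $\mathcal H_\xi$ contains one of its members, and

$$\sum_{G\in\mathcal G_\xi}q^{|G|}\le\frac12,\qquad q=\frac p{K\log t}. \tag{9}$$

We may assume that each $G$ is a subset of a member of $\mathcal H_\xi$. By (9), each $G$ is nonempty. For irregular $\xi$, put $\mathcal G_\xi=\emptyset$.

*Step 3: choosing $R$.*

By symmetry, we may take $Y$ to be a uniform set of its size, independent of the clauses. A *chain* is a sequence $\emptyset=\xi_0,\xi_1,\dots,\xi_j$ in which $\xi_i$ extends $\xi_{i-1}$ by arbitrary values on the variables of some $G\in\mathcal G_{\xi_{i-1}}$. By (9), the sum of $(q/2)^{|\xi_j|}$ over chains of length $j$ is at most $2^{-j}$.

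The variables of a given chain lie in $Y$ with probability at most $(t/n')^{|\xi_j|}$. For large $D_0$ we have $t/n'\le D^{-1/2}q/2$. Summing over $j\ge1$, we find that $Y$ supports a chain with $|\xi_j|\ge\kappa$ with probability at most $D^{-\kappa/2}$. By Step 1, it supports an irregular $\xi$ with $|\xi|<\kappa$ with probability at most $(2t+1)^\kappa e^{-D}\le D^{-\kappa/2}$.

Suppose that neither event occurs. Given $\sigma$, extend a chain inside $Y$ for as long as possible, always using the values of $\sigma$. It ends at a regular $\xi=\sigma|_R$ with $|R|<\kappa$. No member of $\mathcal G_\xi$, and hence no member of $\mathcal H_\xi$, has all its variables in $Y$. So every extension $\sigma'$ of $\xi$ to $Y$ satisfies $\tau(\sigma')\ge\tau(\xi)-g\ge\tau(\sigma)-g$. ∎

We return to $F(\alpha,n,\mu)$ and construct the neighborhood.

**Lemma 5.** *For each $a\le M$ there is an exploration revealing a set $\mathcal N$ of clauses that includes the $a$-th, and splitting their variables as $I\sqcup Y$. It determines an event $\mathcal E^a$ with the following properties.*

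*(a) $\mathbb P(\mathcal E^a)=1-o(1/n)$, and $\mathbb P\{\mathcal E^a,\ |I\cup Y|>t\}\le Ce^{-ct}$ for all $t$.*

*(b) On $\mathcal E^a$ we have $|\mathcal N|\le|I\cup Y|\le\log^2n$. Given the exploration, the other clauses are independent random clauses on the variables outside $I$.*

*(c) On $\mathcal E^a$, let $\sigma$ be any assignment of $I\cup Y$, and let $R\subseteq Y$ have $|R|<\kappa$. Then some assignment $\sigma'$ of $I\cup Y$ agrees with $\sigma$ on $R$, satisfies the $a$-th clause, and satisfies every clause of $\mathcal N$ that $\sigma$ satisfies.*

*Proof.* To *open* a variable is to reveal all unrevealed clauses containing it. The other $k-1$ positions of each such clause are read one at a time, and their variables are the *children* of the opened variable. A *collision* is a position whose variable has already been seen.

Each variable seen receives a state $(j,A)$, consisting of a level $j\in\{0,\dots,\kappa\}$ and a nonempty set $A\subseteq\{\pm1\}$. First reveal the $a$-th clause, call it *inner*, and make its variables *roots*, with state $(\kappa,\{\pm1\})$. Then open variables of positive level until none is left.

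When a variable in state $(j,A)$ is opened, consider each child. Let $A'$ be the set of values of the child that are forced, through their common clause, by some value in $A$. The child receives the state $(j,A')$ if $A'\ne\emptyset$, and $(j-1,\{\pm1\})$ otherwise.

At the first collision, including one within the $a$-th clause, finish the current step and start a second round. All clauses revealed so far become inner. The unopened variables seen so far become the new roots, with state $(\kappa,\{\pm1\})$. Abort at a second collision, or when more than $\log^2n$ variables have been seen.

Let $\mathcal E^a$ be the event that we do not abort. Let $I$ be the set of opened variables and $Y$ the set of the other variables seen. On $\mathcal E^a$ the incidence graph of $\mathcal N$ is connected and has at most one cycle. The unrevealed clauses are conditioned only to avoid $I$. This proves (b).

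*Proof of (a).* Give the state $(j,A)$ the weight $\Lambda^j|A|$. When a variable in this state is opened, the expected total weight of its children is at most

$$(1+o(1))\big(\rho(\alpha\mu)\,|A|\,\Lambda^j+2k(k-1)\alpha\,\Lambda^{j-1}\big).$$

For a large constant $\Lambda$, this is at most $(1-\gamma)\Lambda^j|A|$ with $\gamma>0$. So the total weight $X$ of the variables waiting to be opened has drift at most $-\gamma$.

The number of children is dominated by $k\,{\rm Bin}(M,2k/n)$, which has bounded exponential moments. Let $X'$ count the variables first seen in the current round. For small constants $\eta_1,\eta_2>0$, the process $\exp\{\eta_1(X+\eta_2X')\}$ is then a supermartingale during the round. Hence a round with at most $x$ roots sees more than $Cx$ new variables with probability at most $e^{-x}$. Applying this to both rounds gives the exponential tail, and shows that the size limit is exceeded with probability $o(1/n)$.

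Finally, $O(\log^2n)$ positions are read before the exploration stops. Each is a collision with conditional probability $O(\log^2n/n)$. Two collisions therefore have probability $O(\log^8n/n^2)$.

*Proof of (c).* A connected admissible formula with at most one cycle is satisfiable. To see this, orient the cycle. Each clause on it excludes at most one pair of values for its two cycle positions, and we avoid this pair by choosing the value of the variable that precedes the clause. The assignment then extends outward, since no predicate determines an argument.

So we may fix a solution of the inner clauses. The other clauses of $\mathcal N$ form disjoint trees hanging from the roots. Call a value *attainable* at a variable $v$ of such a tree if some assignment of the subtree of $v$ gives $v$ this value, agrees with $\sigma$ on $R$, and satisfies all clauses of the subtree that $\sigma$ satisfies. The value $\sigma(v)$ is always attainable.

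Let $p_v$ be the number of elements of $R$ in the subtree of $v$. We claim that, if $v$ has state $(j,A)$, then $\omega\in\{\pm1\}$ is attainable whenever

$$p_v<j,\qquad\text{or}\qquad p_v=j\ \text{ and }\ \omega\in A.$$

This is clear at level 0, where $v$ is a leaf. For $j\ge1$, argue by induction on the height and treat each clause below $v$ separately. A child $v'$ with $p_{v'}<j$ attains both values, whichever state it received. If all children in the clause are of this kind, the clause can be satisfied with $v=\omega$.

Otherwise exactly one child $v'$ has $p_{v'}=j$, and then $\omega\in A$. If $v=\omega$ forces a value of $v'$, that value belongs to $A'$ and is attainable by induction. If it forces none, give $v'$ the value $\sigma(v')$. In both cases the remaining children can be set so as to satisfy the clause. This proves the claim.

Roots have level $\kappa>|R|$, so they attain the values given by the inner solution. ∎

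Define $T_r^a$ as in (4), but ignoring the $a$-th clause when counting violations. Put $\Delta_{a,r}=T^a_r-T_r\ge0$.

**Lemma 6.** *We have $\mathbb E[\Delta_{a,r}^2;\ \mathcal E^a]\le C$, uniformly in $a$, $r$ and $b$.*

*Proof.* Take $D,t,g$ as in Lemma 4. Condition on an exploration for which $\mathcal E^a$ holds and $|I\cup Y|\le t$. Replace the clauses of $\mathcal N$ by always true clauses. Apply Lemma 4 to the resulting sequence on the variables outside $I$, with parameters $(r-j,b-t)$ for each $0\le j\le\min(r,t)$. Write $\tau_j$ for the corresponding functions, and suppose that all these applications succeed.

Let $m=T^a_r$, and assume $m>g+t$. Among the assignments counted at time $m$ in the definition of $T_r^a$, at least $2^{b-t+m}$ have the same restriction $\sigma$ to $I\cup Y$. Let $j$ be the number of clauses of $\mathcal N$ that $\sigma$ violates, among those with index at most $m$ and different from $a$. Then $\tau_j(\sigma|_Y)\ge m$.

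Take $R$ from Lemma 4 and then $\sigma'$ from Lemma 5(c). We get $\tau_j(\sigma'|_Y)\ge m-g$. Also, $\sigma'$ violates at most $j$ clauses of $\mathcal N$ with index at most $m$. Consequently

$$N(m-g-t,r)\ge N(m-g,r)\ge2^{b+m-g-t}.$$

Thus $\Delta_{a,r}\le g+t$. The same bound holds trivially if $m\le g+t$. We have shown that, for $D_0\le D\le n^{1/3}$,

$$\mathbb P\{\mathcal E^a,\ \Delta_{a,r}>CD^{k+3}\}\le Ce^{-ct}+2(t+1)D^{-\kappa/2}\le C'D^{-2k-7}.$$

Since $\Delta_{a,r}\le M$, the second moment is at most a constant times

$$1+\sum_{D\ge D_0}D^{2k+5}D^{-2k-7}+M^2n^{-(2k+7)/3},$$

which is bounded. ∎

*Proof of Theorem 5.* Let $\mathcal E_n=\bigcap_a\mathcal E^a$, which has probability $1-o(1)$. We claim that, for $1\le r\le M$,

$$T_r-T_{r-1}\le\Big\lceil\log\frac{4M}r\Big\rceil+\Big(\frac2r\sum_{a\le M}\Delta_{a,r-1}^2\Big)^{1/2}. \tag{10}$$

We may assume $m=T_r>0$. If $N(m,r-1)\ge N(m,r)/2$, then $T_{r-1}\ge m-1$ and (10) holds.

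Otherwise, at least $2^{b+m-1}$ assignments violate exactly $r$ of the first $m$ clauses. For $a\le m$, let $f_a$ be the fraction of them that violate the $a$-th clause. Since $\sum_af_a=r$ and $f_a\le1$, at least $r/2$ indices have $f_a\ge r/(2M)$. For each such index,

$$T^a_{r-1}\ge m-\lceil\log(4M/r)\rceil.$$

Choosing among them the index with the least $\Delta_{a,r-1}$ gives (10).

By (10), Lemma 6 and the Cauchy–Schwarz inequality, $\mathbb E[T_r-T_{r-1};\mathcal E_n]\le C\sqrt{n/r}$. Summing over $r$ proves the theorem. ∎

### 4.5 Proofs of Lemma 1, Theorem 3 and Theorem 1

*Proof of Lemma 1.* Choose $\alpha_0<\alpha$ with $\rho(\alpha_0\mu)>1$. Impose a set $L$ of $D=\lceil\log n\rceil$ independent uniform literals on $F(\alpha_0,n,\mu)$, and put their variables, which are w.h.p. distinct, in a queue. At each step, open a variable from the queue and add the new variables whose values it forces. Ignore clauses in which the opened variable occurs twice. Given their number, the forced pairs (variable, value) in a step are independent and uniform over the unopened variables and the two signs.

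Run at most $n^{2/3}$ steps. W.h.p. only $O(n^{2/3})$ clauses are revealed. While this holds, the conditional law of the number of additions in a step tends uniformly to a compound Poisson law of mean $\rho(\alpha_0\mu)$. It therefore dominates a fixed bounded law of mean greater than 1.

Since $D\to\infty$, the law of large numbers shows that w.h.p. the queue never empties, and that it has size $\Omega(n^{2/3})$ throughout the second half of the run. That half produces $\Omega(n^{2/3})$ forced pairs. Each contradicts a queued value with conditional probability $\Omega(n^{-1/3})$. Hence $F(\alpha_0,n,\mu)\wedge L$ is w.h.p. unsatisfiable.

Apply Lemma 3 to the solution set of $F(\alpha_0,n,\mu)$, with $z=k^{-D}$ and $d=D^{2(k+1)}$. It shows that $Dd=o(n)$ further random clauses w.h.p. leave no solution. ∎

*Proof of Theorem 3.* Let $\phi_\infty=\inf_\beta\phi_\beta$. By Theorem 4, this is a concave function with values in $[-\infty,1]$. By the Azuma–Hoeffding inequality, $\frac1n\log Z_\beta\to\phi_\beta$ in probability. Since $Z\le Z_\beta$,

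$$Z(F(\alpha,n,\mu))\le2^{n\psi}\quad\text{w.h.p., for every real }\psi>\phi_\infty(\alpha\mu). \tag{11}$$

Let $\mathcal K$ be the set of density vectors $\lambda$, supported on admissible predicates, with $\phi_\infty(\lambda)>-\infty$ and $\rho(\lambda)\le1$. It is convex and contains $0$. Define

$$\alpha_s(\mu)=\sup\{\alpha:\alpha\mu\in\mathcal K\}.$$

For $\alpha>\alpha_s(\mu)$, the formula is w.h.p. unsatisfiable by (11) or by Lemma 1.

For $\alpha<1/(k(k-1))$, the underlying hypergraph is subcritical, so w.h.p. each component has at most one cycle. The formula is then satisfiable, as shown in the proof of Lemma 5(c). Thus $\alpha_s(\mu)>0$.

Now let $0<\alpha<\alpha'<\alpha_s(\mu)$. Then $\phi'=\phi_\infty(\alpha'\mu)$ is finite and $\rho(\alpha'\mu)<1$. Fix $\varepsilon>0$, and use (4) at density $\alpha'$, with

$$M=\lfloor\alpha'n\rfloor,\qquad b=n(\phi'-\varepsilon)-M.$$

For small $\delta>0$, put $r=\lceil\delta n\rceil$ and choose $\beta$ with $1-\beta\delta<\phi'-\varepsilon$. W.h.p.,

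$$2^{n(\phi'-\varepsilon/2)}\le Z_\beta\le N(M,r)+2^{n-\beta r},$$

and so $T_r=M$. Theorem 5 and Markov's inequality give

$$\limsup_{n\to\infty}\mathbb P\{T_0<\lfloor\alpha n\rfloor\}\le\frac{C\sqrt\delta}{\alpha'-\alpha}.$$

The left side does not depend on $\delta$, so it is zero. Hence w.h.p.

$$\log Z(F(\alpha,n,\mu))\ge b+\lfloor\alpha n\rfloor\ge n\big(\phi'-\varepsilon-(\alpha'-\alpha)\big)-1 .$$

Let $\varepsilon\downarrow0$ and $\alpha'\downarrow\alpha$. A finite concave function on an open interval is continuous, so $\phi'\to\phi_\infty(\alpha\mu)$. Together with (11), this proves (i) with $\phi_s=\phi_\infty$, the case $\alpha=0$ being trivial. The limit is nonnegative because $Z$ is w.h.p. a positive integer. The bound $\mathbb EZ\le2^n(1-2^{-k})^{\lfloor\alpha n\rfloor}$ then shows that $\alpha_s(\mu)<\infty$.

Finally, $\mathcal S=\bigcup_{0<c<1}c\,\mathcal K$ is an increasing union of convex sets, and $\phi_\infty$ is concave. This proves (ii). ∎

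*Proof of Theorem 1.* The disjunction of $k\ge2$ arguments is admissible, so Theorem 3 gives (1) and concavity. The function $\phi_s$ is nonincreasing, since adding clauses removes solutions. Concavity and nonnegativity give

$$\phi_s(\alpha')\ge\phi_s(\alpha)\,\frac{\alpha_s-\alpha'}{\alpha_s-\alpha}.$$

Both bounds in (3) follow, because $\phi_s(\alpha)\le\phi_s(0)=1$. ∎
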